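\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\cen}{\mathsf C}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}

\title{Intensity ratios with Hawkes covariates:\\ when does the baseline intensity cancel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marked ratio model of \citet{MY22} leaves the baseline intensity unspecified, but its Hawkes covariates depend on the baseline through the time stamps. We ask for which parameters the ratio estimator is consistent whatever the baseline. Under a stability condition and a non-resonance condition on the eigenvalues of the coefficient matrix, we prove strong consistency for every predictable baseline that keeps the activity bounded below. No stationarity, mixing, moment or growth assumption is made, and the rate is $T^{-1/2}$ up to a logarithmic factor. At resonant parameters the estimator can converge to a wrong limit, which we compute for symmetric models. For a supercritical Hawkes process with branching ratio $m$, the true exponent is $1$ and the estimate tends to $1/m$. A symmetric model with exponent $\rho$ is estimated consistently for every such baseline if and only if $\rho<1$ with two event types, and if and only if $\rho\le1/2$ with three or more. We apply the results to the two-step model of the sign and aggressiveness of market orders.
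\end{abstract}

\section{Introduction}

Orders reach a limit order book at a rate that varies by large factors, in response to the time of day, to news and to earlier orders. The ratio model of \citet{MY20} collects these variations in a baseline intensity shared by all event types. Only ratios of intensities are estimated, so the baseline needs no model. \citet{MY22} add marks, and find that logarithms of Hawkes intensities are among the best covariates for predicting the side and aggressiveness of a market order. The asymptotic theory in these papers requires the baseline and the covariates to be stationary and mixing, or the sample to be a mixing sequence of identically distributed days.

With Hawkes covariates, the baseline does not leave the problem when it leaves the ratio. The covariates are functions of the time stamps, which the baseline drives. A surge of activity brings many events, but it also averages out the fluctuations of the covariates from which their coefficients are learned. It is therefore natural to ask for which parameters the estimator is consistent \emph{whatever the baseline}.

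Existing theory does not settle this. Likelihood theory for such point processes usually rests on ergodicity \citep{CY17} or on local stationary approximation \citep{KCD24}. For adaptive designs, the standard sufficient condition is $\log\lambda_{\max}=o(\lambda_{\min})$ for the extreme eigenvalues of the design matrix \citep{LW82,CHY99}. Lai and Wei construct an inconsistent example in which the two sides have the same order. Our model can fall on exactly this boundary when activity grows exponentially. Consistency with logarithmic information is known for some scalar schemes with steps of order $1/n$, namely stochastic approximation \citep{LR81} and the elephant random walk \citep{BL21}. Nonlinear two-colour urns have been estimated from independent replications \citep{LS14}. The closest negative result is the inconsistency of least squares for vector autoregressions with a common explosive root \citep{N08,PM13}. The mechanism found there, a regressor that behaves like a sum of future innovations, is also at work here.

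We view the model as a stochastic approximation scheme whose steps are chosen, adaptively and without regularity, by the baseline. We show that consistency for every baseline follows from a non-resonance condition of the kind met in Poincar\'e's linearization theorem. The condition holds at almost every stable parameter and is sharp for symmetric models. For those models we also find the wrong limit. It is in general random, and the nonlinearity of the model determines the subspace on which the error lives.

Section \ref{s:model} defines the model. Section \ref{s:main} states the two theorems and derives the thresholds for symmetric models. Section \ref{s:orders} treats marks and market orders. The theorems are proved in Appendices \ref{a:pos} and \ref{a:neg}, with the martingale tools collected in Appendix \ref{a:tools}.

\section{Ratio models with Hawkes covariates}\label{s:model}

Let $d\ge2$. On a probability space with a right-continuous filtration $(\mathcal F_t)$, let $N^1,\dots,N^d$ be counting processes without common jumps, and let $N=\sum_iN^i$. The $k$-th event has time $t_k$ and type $I_k$. We assume that $0<t_1<t_2<\cdots$ are all finite, and we allow $t_\infty=\lim t_k$ to be finite. Given $\mu_1,\dots,\mu_d>0$ and $\beta>0$, put
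\[
H_i(t)=\mu_i+\int_{(0,t)}e^{-\beta(t-s)}\,dN^i_s\qquad(t<t_\infty).
\]
Logarithms, powers and quotients of vectors are taken coordinatewise. Let $\V=\{v\in\R^d:\sum_iv_i=0\}$, and let $\cen$ be the orthogonal projection onto $\V$. The covariate is $X(t)=\cen\log H(t)$, and the parameter is $\theta=(a,A)\in\Theta=\V\times\mathrm{End}(\V)$. We assume that $N^i$ has intensity
\begin{equation}\label{model}
\lambda^i(t)=\lambda_0(t)\exp\big((a^*+A^*X(t))_i\big)
\end{equation}
on $[0,t_\infty)$. The \emph{baseline} $\lambda_0$ is any non-negative predictable process. The ratios are
\[
r^i(t,\theta)=\frac{\exp((a+AX(t))_i)}{\sum_j\exp((a+AX(t))_j)}.
\]
Since $\lambda^i=\Lambda\,r^i(\cdot,\theta^*)$ with $\Lambda=\sum_i\lambda^i$, choosing a baseline is the same as choosing the total intensity $\Lambda$. We call the model \emph{symmetric with exponent $\rho$} if $a^*=0$ and $A^*=\rho I$, that is, if $\lambda^i$ is proportional to $H_i^\rho$.

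\begin{remark}
The $\log H_i$ are the Hawkes covariates of \citet{MY22}, with the kernel amplitudes absorbed in the intercept. We study the case in which they have a common known decay rate and enter through their differences. For the sign of market orders, bid-ask symmetry imposes both the common rate and the use of the difference. State covariates such as the imbalance are not included.
\end{remark}

\section{Quasi-likelihood estimation with an arbitrary baseline}\label{s:main}

\subsection{Estimator and conditions}

The quasi-log-likelihood of the first $n$ events is
\[
\HH_n(\theta)=\sum_{k\le n}\log r^{I_k}(t_k,\theta).
\]
It is concave. The quasi-maximum likelihood estimator (QMLE) $\hat\theta_n=(\hat a_n,\hat A_n)$ is its maximizer over $\Theta$. Every limit statement about $\hat\theta_n$ includes its existence and uniqueness for large $n$.

The true ratios depend only on the point $h=H/\sum_iH_i$ of the open simplex. Write them as $r(h)=(r_i(h))_i$, and let $F(h)=r(h)-h$. Let $\delta=(\delta_1,\dots,\delta_{d-1})$ list the eigenvalues of $I-A^*$ with algebraic multiplicity. The following conditions involve $\theta^*$ only.

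\begin{description}
\item[{[H1]}] $r_j(h)/h_j\to\infty$ as $h_j=\min_ih_i\to0$.
\item[{[H2]}] Every $\delta_j$ has positive real part. All solutions of $\dot h=F(h)$ stay in the open simplex and converge to one point $p$ of it.
\item[{[H3]}] The map $m\mapsto m\cdot\delta$ is injective on $\{m\in\mathbb Z_+^{d-1}:\ \mathrm{Re}\,(m\cdot\delta)<1/2\}$.
\end{description}

In the coordinate $\cen\log h$, the linearization of $F$ at $p$ is $A^*-I$. The non-resonance condition [H3] fails only on a countable union of proper algebraic sets of matrices, so it holds for almost every $A^*$. Under [H2] it is automatic if $d=2$, or if all eigenvalues of $A^*$ have real part at most $1/2$.

\begin{remark}\label{r:stable}
Let $\osc(v)=\max_iv_i-\min_iv_i$. Conditions [H1] and [H2] hold for every $a^*$ if $\osc(A^*v)\le\tau\osc(v)$ on $\V$ for some $\tau<1$. They also hold if $A^*=\rho I$ with $\rho<1$, in which case we put $\tau=\max(\rho,0)$.

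Indeed, $r_j(h)\ge ch_j^\tau$ when $h_j$ is the smallest coordinate. This gives [H1] and keeps each solution in a compact set. The eigenvalue condition is clear. Let $v=\cen\log h-(I-A^*)^{-1}a^*$, and suppose that $v\neq0$ has largest coordinate $v_j$ and smallest coordinate $v_i$. Then $\dot v_j-\dot v_i=r_j/h_j-r_i/h_i$ has the sign of $((A^*-I)v)_j-((A^*-I)v)_i<0$. So $\osc(v)$ is a strict Lyapunov function.
\end{remark}

\subsection{Consistency for every baseline}

Some activity is needed. If $\sum_ke^{-2\beta(t_{k+1}-t_k)}<\infty$, then $\sum_k|X(t_k)-\cen\log\mu|^2<\infty$ and the information about $A$ stays bounded. We therefore work on
\[
\Omega_+=\Big\{\inf_{t<t_\infty}\Lambda(t)>0\Big\}.
\]

\begin{theorem}\label{t:pos}
Assume {\rm[H1]} and {\rm[H2]}, and let the baseline be arbitrary.
\begin{enumerate}
\item[(a)] If {\rm[H3]} holds, then almost surely on $\Omega_+$,
\[
|\hat\theta_n-\theta^*|=O\big(L_n^{-1/2}(\log L_n)^{3/2}\big),\qquad L_n=t_{n+1}+\log n.
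\]
\item[(b)] Without {\rm[H3]}, $\hat\theta_n\to\theta^*$ almost surely on $\Omega_+\cap\{\log n=o(t_n)\}$.
\end{enumerate}
\end{theorem}

If $t_\infty=\infty$, part (a) gives the error $O(T^{-1/2}(\log T)^{3/2})$ for observation on $[0,T]$, which is the stationary rate up to the logarithm. If $t_\infty<\infty$, the parameter is recovered from a single explosion. Part (b) shows that resonance does no harm when activity grows subexponentially.

\subsection{The limit at resonant parameters}

For $0<g<\infty$, let $\Omega_g$ be the event that $t_\infty=\infty$ and $e^{-gt}N_t$ has a finite positive limit. Let $\Omega_\infty=\{t_\infty<\infty\}$.

\begin{theorem}\label{t:neg}
Let the model be symmetric with exponent $\rho\le1$, and let the baseline be arbitrary. For $g\in(0,\infty]$ put $\kappa=1+\beta/g$ and $b=\kappa(1-\rho)$. Suppose either that $\rho=1$ and $q=0$, or that $qb<1/2<(q+1)b$ for an integer $q\ge1$. Then there is a random vector $w\in\V$ such that, almost surely on $\Omega_g$,
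\[
\hat A_n\to\rho I-\frac{1-2b}{\kappa}\,\Pi,\qquad
\frac{2\big(\HH_n(\hat\theta_n)-\HH_n(\theta^*)\big)}{\log n}\to(1-2b)\rank\Pi .
\]
Here $\Pi$ is the orthogonal projection onto $\{v\in\V:\ v\cdot w^j=0\text{ for }1\le j\le q\}$. In particular $\rank\Pi\ge d-1-q$, and $\Pi=I$ if $\rho=1$.
\end{theorem}

\begin{example}\label{e:hawkes}
Let the $N^i$ be independent linear Hawkes processes with $\lambda^i=\alpha H_i$ and branching ratio $m=\alpha/\beta>1$. This is the symmetric model with $\rho=1$ and $\lambda_0=\alpha(\prod_iH_i)^{1/d}$. Let $g=\alpha-\beta$. The process $e^{-gt}\sum_iH_i(t)$ is a convergent deterministic function plus an $L^2$-bounded martingale. Its limit is positive, because each of the infinitely many independent clusters \citep{HO74} contributes to it with the same positive probability. As $N_t\sim\int_0^t\Lambda$, we get $\PP(\Omega_g)=1$. Here $\kappa=m/(m-1)$, so
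\[
\hat A_n\to m^{-1}I\quad\text{a.s., although }A^*=I.
\]
The model is correctly specified and the information diverges in every direction (Lemma \ref{l:info}). The extreme case $\beta=0$ explains the result. The types then form a P\'olya urn, and given its limit they are independent, as in a model with $A=0$.
\end{example}

Say that the QMLE is \emph{consistent for every baseline} if, for each baseline, $\hat\theta_n\to\theta^*$ almost surely on $\Omega_+$.

\begin{corollary}\label{c:sharp}
In the symmetric model with exponent $\rho\in\R$, the QMLE is consistent for every baseline if and only if
\[
\rho<1\quad\text{when }d=2,\qquad\qquad \rho\le1/2\quad\text{when }d\ge3.
\]
In all other cases it fails for a baseline under which $N$ is an inhomogeneous Poisson process.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{t:pos} and Remark \ref{r:stable}. For necessity take $\Lambda(t)=e^{gt}$, so that $\Omega_+\cap\Omega_g$ has probability one. If $\rho=1$, apply Theorem \ref{t:neg}. If $d\ge3$ and $1/2<\rho<1$, choose $g$ so that $1/4<b<1/2$. Then $q=1$ and $\rank\Pi\ge1$.

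Let $\rho>1$, and condition on the event times. If all earlier events have type $1$, then $H_1(t_k)$ is of order $k$, and the $k$-th event has another type with probability $O(k^{-\rho})$. So with positive probability all events have type $1$. On that event $\HH_n$ is strictly increasing along the intercept direction $\cen e_1$ and has no maximizer.
\end{proof}

\section{Sign and aggressiveness of market orders}\label{s:orders}

In the marked model, events of type $i$ with mark $l$ have intensity $\lambda^i(t)q_i^l(t)$, where $(q_i^l)_l$ is a second ratio model. Let this second model be of the form of Section \ref{s:model}, built on the processes $(N^{i,l})_l$ with its own kernel parameters. The quasi-log-likelihood is the sum of those of the separate steps. The marks of type $i$ form a model \eqref{model} with total intensity $\lambda^i$. Its baseline depends on past orders even if $\lambda_0$ does not, which is one reason to allow all predictable baselines.

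\begin{corollary}\label{c:marks}
Suppose that the parameter of each step satisfies {\rm[H1]--[H3]}. For every baseline, the two-step QMLE is strongly consistent on $\{\inf_{t<t_\infty}\min_i\lambda^i(t)>0\}$, with the rate of Theorem \ref{t:pos}(a) in each step.
\end{corollary}

\begin{proof}
Each type occurs infinitely often, by Lemma \ref{l:loc}(i) and (T1). Theorem \ref{t:pos} therefore applies to each step.
\end{proof}

For market orders there are two types, bid and ask, and two marks, aggressive or not. With the covariates numbered as in \citet{MY22}, the three log-odds are
\[
c+\rho\,(Z_9-Z_8),\qquad c_0+\rho_0\,(Z_4-Z_5),\qquad c_1+\rho_1\,(Z_6-Z_7).
\]
Corollary \ref{c:marks} applies for all intercepts as soon as $\rho,\rho_0,\rho_1<1$. Each step has a one-dimensional covariate, so a stable step cannot be resonant. Example \ref{e:hawkes} shows that the value $1$ must be excluded.

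A non-marked model with four types and all cross-coefficients behaves differently, since its symmetric threshold is $1/2$. For instance, take $\rho=0.8$ and $g=\beta$. The limit of $\hat A_n$ then has the eigenvalue $0.7$ on a subspace of dimension at least two. The likelihood ratio against the true parameter also diverges, so no fixed penalty of AIC type offsets the spurious gain in fit.

\appendix

\section{Proof of Theorem \ref{t:pos}}\label{a:pos}

We introduce a clock $G_n$ and show that the information grows at least like $G_n$. The usual bound on the squared normalized score is $O(\log n)$, which may also be of order $G_n$. Under [H3] we reduce it to a power of $\log G_n$, by showing that the design matrix is comparable to a member of a small deterministic family.

It suffices to work on $\Omega'=\{\inf\Lambda\ge\underline\lambda\}$ for a fixed $\underline\lambda>0$. The letters $c,C$ denote positive constants, and the implied constants in almost sure asymptotic statements may be random.

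\subsection{A change of clock}

Let $\G_k=\mathcal F_{t_k-}$ and $\E_k=\E[\,\cdot\mid\G_k]$. Put
\[
S_k=\sum_{l<k}e^{-\beta(t_k-t_l)},\quad \gamma_k=\frac1{1+S_k},\quad G_n=\sum_{k\le n}\gamma_k,\quad
\bar H_k=\sum_iH_i(t_k),\quad h_k=\frac{H(t_k)}{\bar H_k}.
\]
Let $\bar\mu=h_1$, $x_k=\cen\log h_k$ and $z_k=(1,x_k)\in\R\times\V$. We write $\theta z_k=a+Ax_k$. Let $P_1=\bar\mu$ and $P_k=(H(t_k)-\mu)/S_k$ for $k\ge2$.

Given $\G_k$, the type $I_k$ has law $r(h_k)$. So $\eps_k=e_{I_k}-r(h_k)$ is a bounded martingale difference. We have $\bar H_k\asymp1/\gamma_k$ and
\begin{gather}
P_{k+1}=P_k+\gamma_k\big(r(h_k)-P_k+\eps_k\big),\qquad |h_k-P_k|\le C\gamma_k,\label{sa}\\
\frac1{\gamma_{k+1}}=1+\frac{e^{-\beta(t_{k+1}-t_k)}}{\gamma_k}\le\frac{1+\gamma_k}{\gamma_k}.\label{step}
\end{gather}
In particular $1/k\le\gamma_k\le1=\gamma_1$ and $G_n\ge\log(n+1)$.

\begin{lemma}\label{l:time}
Almost surely on $\Omega'$, $L_n=O(G_n)$.
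\end{lemma}

\begin{proof}
By \eqref{step}, $\log(1/\gamma_{k+1})\le\log(1/\gamma_k)+\gamma_k-c\min(t_{k+1}-t_k,1)$. Hence $\sum_{k\le n}\min(t_{k+1}-t_k,1)\le CG_n$. If a gap exceeds $1$, the excess is at most $\underline\lambda^{-1}\int_{t_k+1}^{t_{k+1}}\Lambda$, and this integral is standard exponential given $\mathcal F_{t_k+1}$. There are $O(G_n)$ such gaps, so the strong law bounds the total excess by $O(G_n)$.
\end{proof}

\subsection{Localization}

\begin{lemma}\label{l:loc}
There are $\eta>0$ and a compact neighbourhood $\K$ of $p$ in the open simplex such that, almost surely:
\begin{enumerate}
\item[(i)] $\sum_{k\le n}\gamma_k1\{h_k\notin\K\}\le G_n/4$ for large $n$;
\item[(ii)] $\sum_{k\le n}|z_k|^21\{h_k\notin\K\}=O(G_n\log^2G_n)$;
\item[(iii)] $|h_k-p|^2=O(G_k^2\gamma_k^\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $W(h)=\sum_i\bar\mu_i^2/h_i$ is convex, with minimum $1$ at $\bar\mu$. The point $h_{k+1}$ lies between $\bar\mu$ and $h_k^+=(H(t_k)+e_{I_k})/(\bar H_k+1)$. With $W_k=W(h_k)$ and $H_i=H_i(t_k)$, it follows that
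\begin{equation}\label{W}
W_{k+1}\le W(h_k^+)=W_k\Big(1+\frac1{\bar H_k}\Big)(1-Y_k),\qquad
Y_k=\frac{\bar H_k\,\bar\mu_{I_k}^2}{W_kH_{I_k}(H_{I_k}+1)}.
\end{equation}
Here $Y_k\le1/(H_{I_k}+1)\le\min(1-c,CW_k\gamma_k)$. If $j$ indexes the smallest coordinate of $h_k$, then $W_k\le C/h_{k,j}$, and so $\E_kY_k\ge c\gamma_kr_j(h_k)/h_{k,j}$. Fix $C_0\ge1$ with $1/\bar H_k\le C_0\gamma_k$. By [H1] there is $w>W(p)$ such that $\E_kY_k\ge8C_0\gamma_k$ when $W_k\ge w$. Put $\K=\{W\le w+2\}$.

(i) Taking logarithms in \eqref{W} gives $\sum_{k\le n}Y_k\le C_0G_n$. By (T1), $\sum_{k\le n}\E_kY_k\le2C_0G_n$ for large $n$, and (i) follows.

(ii) Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,w]$ and $\psi'=1$ on $[w+1,\infty)$. Put $\psi_k=\psi(W_k)$. If the segment from $W_k$ to $W(h_k^+)$ meets $[w,w+1]$, then $W_k\le C$ and its length is at most $C\gamma_k$. Also $W\psi'(W)\ge\psi(W)$. Taylor's formula therefore gives
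\begin{equation}\label{psi}
\E_k\psi_{k+1}\le(1-2\gamma_k)\psi_k+C\gamma_k^2 .
\end{equation}
By \eqref{step}, $\E_k[\psi_{k+1}/\gamma_{k+1}]\le\psi_k/\gamma_k-\psi_k+C\gamma_k$. Now use (T2) and the bound $|z_k|^2\le C\psi_k$ off $\K$.

(iii) Let $\Phi_s$ be the flow of $F$. By [H2] there is $s_0$ such that $|\Phi_{s_0}h-p|^2\le\frac12|h-p|^2$ on $\K$. Let $V$ be $\int_0^{s_0}|\Phi_sh-p|^2ds$ times a smooth non-negative cutoff, compactly supported in the open simplex and equal to $1$ near $\K$. On $\K$ we have $V\asymp|h-p|^2$ and $\nabla V\cdot F\le-\frac12|h-p|^2$. Off $\K$ we have $\psi_k\ge1$. So \eqref{sa} gives
\[
\E_kV(P_{k+1})\le(1-c\gamma_k)V(P_k)+C_1\gamma_k\psi_k+C\gamma_k^2 .
\]
By \eqref{psi}, $V_k=V(P_k)+C_1\psi_k$ satisfies $\E_kV_{k+1}\le(1-\eta\gamma_k)V_k+C\gamma_k^2$ for some $\eta\in(0,1]$. By \eqref{step}, $\E_k[V_{k+1}\gamma_{k+1}^{-\eta}]\le V_k\gamma_k^{-\eta}+C\gamma_k$. Apply (T2), and note that $|h_k-p|^2\le C(V_k+\gamma_k)$.
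\end{proof}

\subsection{A lower bound on the information}

For a compact subset $\K'\supset\K$ of the open simplex, put
\[
z_k'=z_k1\{h_k\in\K'\},\qquad J_n=I+\sum_{k\le n}z_k'z_k'^\top .
\]

\begin{lemma}\label{l:info}
For a suitable deterministic $\K'$, $\liminf_n\lambda_{\min}(J_n)/G_n>0$ almost surely on $\Omega'$.
\end{lemma}

\begin{proof}
Fix a compact convex neighbourhood $\K_1$ of $\K$ in the open simplex. Let $\tau>0$ be small, to be chosen in Step 3. Below, $f=(u,v)$ is a unit vector of $\R\times\V$.

\emph{Step 1: low activity.} Suppose that $\gamma_k>\tau^2$, so $S_k<\tau^{-2}$. For a type $j$ and an integer $R$, consider the event
\[
I_k=\dots=I_{k+R-1}=j,\qquad\int_{t_{k+R-1}}^{t_{k+R}}\Lambda\le\underline\lambda .
\]
Its probability given $\G_k$ is at least $c(\tau,R)>0$, because $h_k,\dots,h_{k+R}$ lie in a compact set depending only on $\tau$ and $R$. Let $\K'$ contain this set and $\K_1$.

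On this event and on $\Omega'$, the last gap is at most $1$. So $H(t_{k+R})=\mu+se_j+y'$, where $e^{-\beta}\le s\le R$ and $0\le y_i'\le s/(\tau^2R)$. Put $y=\log(H(t_{k+R})/\mu)$. Then $y_j\ge c$, and $\max_{i\ne j}y_i/y_j\to0$ uniformly as $R\to\infty$, as one sees by treating $s\le\sqrt R$ and $s>\sqrt R$ separately. We have
\[
f\cdot z_{k+R}=u'+v\cdot y,\qquad u'=u+v\cdot\log\mu .
\]
Changing the sign of $f$, assume $u'\ge0$. If $v_j$ is the largest coordinate of $v$, then $v_j\ge|v|/(2d)$. For $R$ large we get $f\cdot z_{k+R}\ge u'+c|v|\ge c'$.

Apply (T1) to these events, for each $j$ and each residue class of $k$ modulo $R$. The events do not depend on $f$, so
\[
\lambda_{\min}(J_n)\ge c(\tau)\,\#\{k\le n:\gamma_k>\tau^2\}-O(1).
\]
Call $k$ \emph{regular} if $\gamma_k\le\tau^2$ and $h_k\in\K$. By this bound and Lemma \ref{l:loc}(i), it remains to treat those $n$ for which the sum of $\gamma_k$ over regular $k\le n$ is at least $G_n/2$.

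\emph{Step 2: one block.} In this step the constants do not depend on $\tau$. Let $\sigma$ be a stopping time at a regular index, condition on $\G_\sigma$, and write $\gamma=\gamma_\sigma$ and $s_k=G_{k-1}-G_{\sigma-1}$. Let $\sigma'$ be the first $k>\sigma$ with $s_k\ge\tau$ or $\gamma_k>2\gamma$. Call the block $[\sigma,\sigma')$ \emph{broken} if $\gamma_{\sigma'}>2\gamma$. In the block, $e^{-\tau}\gamma\le\gamma_k\le2\gamma$ and $\sum\gamma_k\le3\tau$. For small $\tau$, the points $P_k$, $h_k$ and $\Phi_sP_\sigma$ $(s\le3\tau)$ lie in $\K_1$. We claim that for every $\G_\sigma$-measurable $f$,
\begin{equation}\label{block}
\PP\Big(\text{the block is broken, or }\sum_{\sigma\le k<\sigma'}(f\cdot z_k)^2\ge c_0\tau^2\ \Big|\ \G_\sigma\Big)\ge c_0 .
\end{equation}
We may assume that the block is unbroken with probability at least $1/2$. We may also assume $|v|\ge c$, since otherwise $|f\cdot z_\sigma|\ge1/2$.

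Let $M_k=\sum_{\sigma\le l<k}\gamma_l\eps_l$ and $M^*=\max_{k\le\sigma'}|M_k|$. Burkholder's inequality gives $\|M^*\|_4\le C\sqrt{\tau\gamma}$. In the block, \eqref{sa} and Gronwall's lemma give
\[
|P_k-\Phi_{s_k}P_\sigma-M_k|\le C(\tau M^*+\gamma).
\]
For $s\in[\tau/2,\tau)$ define the stopping time $k(s)=\sigma'\wedge\min\{k\ge\sigma:s_{k+1}>s\}$. Let $\varphi(h)=u+v\cdot\log h$. On an unbroken block, $k(s)<\sigma'$ and
\begin{equation}\label{zeta}
|f\cdot z_{k(s)}-\zeta_s|\le C(\tau M^*+\gamma),\qquad
\zeta_s=\varphi(\Phi_sP_\sigma)+\nabla\varphi(P_\sigma)\cdot M_{k(s)} .
\end{equation}
We have $|\cen\nabla\varphi|\ge|v|$, and the conditional covariance of $\eps_k$ is bounded below on $\V$ in the block. Hence $\mathrm{Var}\,\zeta_s\ge c\tau\gamma$, while $\|\zeta_s-\E\zeta_s\|_4\le C\sqrt{\tau\gamma}$. The Paley--Zygmund inequality gives $\PP(\zeta_s^2\ge c_1\tau\gamma)\ge c_1$, whatever the mean of $\zeta_s$.

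By Fubini's theorem, with probability at least $c_1/2$ the set of such $s$ has measure at least $c_1\tau/4$. For small $\tau$, the error in \eqref{zeta} is at most $\frac12\sqrt{c_1\tau\gamma}$ outside an event of probability $C\tau^4$. On an unbroken block the sum in \eqref{block} is at least $(2\gamma)^{-1}\int_{\tau/2}^\tau(f\cdot z_{k(s)})^2ds$. This proves \eqref{block}.

\emph{Step 3: many blocks.} We use the trace of the inverse as a potential, as in \citet{BSS12}. Start a block at the first regular index, and each later block at the first regular index not yet covered. Let $B_j$ be the sum of $z_kz_k^\top$ over block $j$, and let $D_j=I+B_1+\dots+B_j$. In block $j$, apply \eqref{block} to an eigenvector $f$ for $\lambda_{\min}(D_{j-1})$.

For the remaining $n$, at least $G_n/(6\tau)-1$ blocks have $\sigma'\le n$. By (T1), for large $n$ the event in \eqref{block} occurs in at least $c_0G_n/(13\tau)$ of them. We discard two kinds of blocks.
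\begin{itemize}
\item A broken block lowers $\log(1/\gamma_k)\ge0$ by at least $\log2$. The total increase of this quantity is at most $G_n$, so at most $G_n/\log2$ blocks are broken.
\item A block with $B_j\not\preceq D_{j-1}$ at least doubles the determinant. There are at most $C\log(n+1)\le CG_n$ of these, with $C$ independent of $\tau$.
\end{itemize}
For $\tau$ small, at least $G_n$ blocks remain. For each of them, $D_{j-1}^{-1}-D_j^{-1}\succeq\frac12D_{j-1}^{-1}B_jD_{j-1}^{-1}$. Testing on $f$ gives
\[
\tr D_{j-1}^{-1}-\tr D_j^{-1}\ge\frac{c_0\tau^2}{2\lambda_{\min}(D_{j-1})^2}\ge\frac{c_0\tau^2}{2d^2}(\tr D_{j-1}^{-1})^2 .
\]
So the non-decreasing sequence $1/\tr D_j^{-1}$ gains at least $c_0\tau^2/(2d^2)$ in each such block. It is a lower bound for $\lambda_{\min}(J_n)$.
\end{proof}

\subsection{The shape of the design matrix}

\begin{lemma}\label{l:shape}
Under {\rm[H3]} there are a constant $K$, finitely many deterministic matrices $Q_m\succeq0$ and random weights $0\le\omega_{m,n}\le Cn$ such that, almost surely for large $n$,
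\[
G_n^{-K}\,\Gamma_n\preceq J_n\preceq G_n^K\,\Gamma_n,\qquad\Gamma_n=I+\sum_m\omega_{m,n}Q_m .
\]
\end{lemma}

\begin{proof}
Write $\tO$ for an almost sure bound up to a random constant and a deterministic power of the current value of $G$. We use the linearization of \citet{C32}.

Choose an integer $M\ge1$ with $(M+1)\eta\ge1$. By Lemma \ref{l:loc}(iii), $|h_k-p|^{M+1}=\tO(\sqrt{\gamma_k})$. Let $\mathcal P$ be the space of complex polynomials of degree at most $M$ in $h-p\in\V$. For $\phi\in\mathcal P$, let $\mathcal L\phi$ be the Taylor polynomial of order $M$ of $-\nabla\phi\cdot F$ at $p$.

The operator $\mathcal L$ is block triangular with respect to the degree, and its diagonal blocks come from the linear part of $-F$. Its eigenvalues, with multiplicity, are therefore the numbers $m\cdot\delta$ with $\sum_jm_j\le M$. By [H3], those with real part less than $1/2$ are simple. Call their eigenvectors $\phi_m$; sums over $m$ below run over these indices. Let $\mathcal P'$ be the complementary invariant subspace. On it, $\|e^{-s\mathcal L}\|\le C(1+s)^Ce^{-s/2}$.

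Let $\Psi_k$ be the functional $\phi\mapsto\phi(P_k)$ on $\mathcal P$. By \eqref{sa} and the boundedness of $F$,
\[
\Psi_{k+1}=\Psi_k-\gamma_k\Psi_k\mathcal L+\gamma_k\eps_k'+\gamma_k\tO(\sqrt{\gamma_k}),
\]
where the $\eps_k'$ are bounded martingale differences. Let $U_1=0$ and $U_{k+1}=(1-\gamma_k)U_k+\gamma_k\eps_k'$. By \eqref{step}, $\E_k[|U_{k+1}|^2/\gamma_{k+1}]\le|U_k|^2/\gamma_k+C\gamma_k$. So $U_k=\tO(\sqrt{\gamma_k})$ by (T2).

Let $\Psi(s)$ be the piecewise linear function with $\Psi(G_{k-1})=\Psi_k-U_k$. On $[G_{k-1},G_k)$ put $\gamma(s)=\gamma_k$. On this interval $\Psi(s)=\Psi_k+\tO(\sqrt{\gamma_k})$. Moreover
\begin{equation}\label{lin}
\Psi'(s)=-\Psi(s)\mathcal L+\tO\big(\sqrt{\gamma(s)}\big),\qquad
\gamma(s')\le e^{1+s-s'}\gamma(s)\quad(s'\le s),
\end{equation}
the second bound by \eqref{step}. Duhamel's formula now gives $\Psi(s)\phi=\tO(\sqrt{\gamma(s)})$ for $\phi\in\mathcal P'$.

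The vector $z_k'$ is a bounded function of $h_k$ that is smooth near $p$. Expanding its Taylor polynomial along the $\phi_m$ and $\mathcal P'$, we obtain deterministic complex vectors $c_m$ with
\begin{equation}\label{expand}
z_k'=\sum_mc_m\phi_m(P_k)+\tO(\sqrt{\gamma_k}).
\end{equation}
Put $Q_m=\mathrm{Re}(c_mc_m^*)$ and $\omega_{m,n}=\sum_{k\le n}|\phi_m(P_k)|^2$. For a real unit vector $f$, let $b_m=f\cdot c_m$, so that $f^\top Q_mf=|b_m|^2$. Squaring and summing \eqref{expand} gives the upper bound on $J_n$.

For the lower bound fix $2\le k\le n$, and let $s=G_{k-1}\ge1$. On $[s-1,s]$ we have $\gamma(\cdot)\le e^2\gamma_k$, so \eqref{lin} gives
\[
\Psi(s-u)\phi_m=e^{u\,m\cdot\delta}\phi_m(P_k)+\tO(\sqrt{\gamma_k})\qquad(0\le u\le1).
\]
By [H3], the functions $e^{u\,m\cdot\delta}$ are linearly independent in $L^2[0,1]$. Hence, uniformly in $f$,
\[
\sum_m|b_m\phi_m(P_k)|^2\le C\int_0^1\Big|\sum_mb_m\Psi(s-u)\phi_m\Big|^2du+\tO(\gamma_k)
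\le C\gamma_k\,f^\top J_nf+\tO(\gamma_k).
\]
The last step uses \eqref{expand} on each interval $[G_{l-1},G_l)$ that meets $[s-1,s)$; these have length at most $e^2\gamma_k$. Sum over $k$ and use $f^\top J_nf\ge1$.
\end{proof}

\subsection{The score and the end of the proof}

Fix a coordinate $i$, and let $M_n=\sum_{k\le n}\eps_{k,i}z_k'$. By (T3) with $V=I$, we have $M_n^\top J_n^{-1}M_n=O(\log n)$.

Under [H3], apply (T3) simultaneously to all the matrices
\[
V=2^{-j}\Big(I+\sum_m2^{j_m}Q_m\Big),\qquad j,j_m\in\mathbb Z_+,
\]
with error probabilities $\alpha(1+j)^{-2}\prod_m(1+j_m)^{-2}$, and let $\alpha\downarrow0$. For each $n$ choose $2^{j_m}\asymp1+\omega_{m,n}$ and $2^j\asymp G_n^{K+1}$. By Lemma \ref{l:shape}, $V\preceq J_n\preceq G_n^{2K+2}V$ for large $n$. The matrix $V_n$ of (T3) is then at most $2J_n$. Therefore
\[
M_n^\top J_n^{-1}M_n=O(\log G_n+\log\log n)=O(\log G_n).
\]

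For the rest of the score, (T3) with $V=I$ and Lemma \ref{l:loc}(ii) give
\[
\Big|\sum_{k\le n}\eps_{k,i}(z_k-z_k')\Big|^2=O(G_n\log^3G_n).
\]
For $\Delta\in\Theta$ put $\|\Delta\|_n^2=\tr(\Delta J_n\Delta^\top)$. By Lemma \ref{l:info}, $\|\Delta\|_n^2\ge cG_n|\Delta|^2$. Thus $|\sum_{k\le n}\eps_k\cdot\Delta z_k|\le\varrho_n\|\Delta\|_n$, where $\varrho_n^2=O(\log n+\log^3G_n)$ in general and $\varrho_n^2=O(\log^3G_n)$ under [H3].

The function $y\mapsto\log\sum_ie^{y_i}$ is convex, and strongly convex on bounded subsets of $\V$. So for $|\Delta|\le1$ and large $n$,
\[
\HH_n(\theta^*+\Delta)-\HH_n(\theta^*)\le\varrho_n\|\Delta\|_n-c\|\Delta\|_n^2 .
\]
In both (a) and (b) we have $\varrho_n^2=o(G_n)$, using Lemma \ref{l:time} for (b). The right side is negative on the sphere $|\Delta|=C\varrho_n/\sqrt{G_n}$ if $C$ is large. As $\HH_n$ is strictly concave for large $n$, it has a unique maximizer, which lies inside that sphere. Lemma \ref{l:time} converts this into the stated rate. \qed

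\section{Proof of Theorem \ref{t:neg}}\label{a:neg}

We keep the notation of Appendix \ref{a:pos} and work almost surely on $\Omega_g$. Constants may be random, and finitely many initial terms of sums are ignored. For $g<\infty$,
\[
1/\gamma_k=k-\beta\int_0^{t_k}e^{-\beta(t_k-s)}N_s\,ds\sim\frac{kg}{\beta+g},
\]
and for $g=\infty$ we have $1/\gamma_k\sim k$. Thus $k\gamma_k\to\kappa$ and $G_n\sim\kappa\log n$. Now let $\delta=1-\rho$, $\ell_k=\sqrt{\log\log k}$ and $\pi_k=e^{-\delta G_{k-1}}$. The sequence $\pi_k$ has index $-b$ in the sense of (T4).

\subsection{The limiting proportions}

We first show that $P_k$ converges to a point $p$ of the open simplex. If $\rho<1$, this is Lemma \ref{l:loc}(iii), and $p$ is uniform.

If $\rho=1$, then $r(h)=h$, and $P_k$ converges by \eqref{sa} because $\sum\gamma_k^2<\infty$. Fix $i$ and a constant $C$, and let $\mathcal A_k=\{l\gamma_l\le C\text{ for all }l\le k\}$. We have $h_{k,i}\ge(1-C'\gamma_k)P_{k,i}$ and $1-e^{-y}\ge y-y^2/2$. So on $\mathcal A_k$, for $0<u\le1$ and $k$ large,
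\[
\E_ke^{-P_{k+1,i}/u}\le\exp\Big(-\frac{P_{k,i}}u\Big(1-\frac{C''}{k^2u}\Big)\Big),
\]
with $C''$ deterministic. Let $K=4C''$. It follows that $1_{\mathcal A_k}\exp(-P_{k,i}/(\epsilon+K/k))$ is a supermartingale from a fixed index on, for every $\epsilon\in(0,1/2)$. Let $\mathcal B=\bigcap_k\mathcal A_k\cap\{P_{k,i}\to0\}$. Letting $\epsilon\downarrow0$ gives $\PP(\mathcal B\mid\G_k)\le e^{-kP_{k,i}/K}$.

Type $i$ occurs infinitely often, since $h_{k,i}\ge c/k$. After an occurrence at index $k$ we have $P_{k+1,i}\ge1/k$. So $\liminf_k\PP(\mathcal B\mid\G_k)<1$ almost surely, and L\'evy's zero-one law gives $\PP(\mathcal B)=0$. As $C$ is arbitrary, $p_i>0$.

In both cases the conditional covariance of $\eps_k$ tends to $\Sigma=\mathrm{diag}(p)-pp^\top$. As operators on $\V$, the predictable matrices $D_k=\cen\,\mathrm{diag}(1/P_k)$ tend to $\Sigma^{-1}$.

\subsection{Decomposition of the covariate}

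Let $\bar x_k=\cen\log P_k=x_k+O(1/k)$. We claim that
\begin{gather}
\bar x_k=\sum_{j=0}^qw_ju_k^j+R_k,\qquad R_k=O(k^{-1/2}\ell_k),\label{dec}\\
R_{k+1}=(1-\delta\gamma_k)R_k+\gamma_kD_k\eps_k+O(k^{-3/2-c}),\label{rec}
\end{gather}
where $u_k$ has index $-b$ and, for $j\ge1$, $w_j$ is a non-zero multiple of $\cen w^j$. If $\rho=1$, take $u_k=1$ and $w_0=\cen\log p$. The claim then follows from \eqref{sa} and (T4).

Let $\rho<1$. The vector $h^{-\rho}r(h)$ is a multiple of $\mathbf 1$. So the local diffeomorphism $h\mapsto\cen h^\delta$ at $p$ carries $\dot h=F(h)$ into $\dot y=-\delta y$. By \eqref{sa}, $Y_k=\cen P_k^\delta$ satisfies
\[
Y_{k+1}=(1-\delta\gamma_k)Y_k+\delta\gamma_k\,\cen\,\mathrm{diag}(P_k^{-\rho})\eps_k+O(k^{-2}).
\]
Divide by $\pi_{k+1}$ and apply (T4) with index $b-1<-1/2$. This gives $Y_k=\pi_kw+O(k^{-1/2}\ell_k)$ for a random $w\in\V$.

For large $k$, let $p_k$ be the point near $p$ with $\cen p_k^\delta=\pi_kw$. Then $p_{k+1}=\Phi_{\gamma_k}p_k$. Also $p_k^\delta=\nu(\pi_k)\mathbf 1+\pi_kw$, where $\nu$ is smooth and $\nu(0)>0$. With $u_k=\pi_k/\nu(\pi_k)$,
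\[
y_k:=\cen\log p_k=\delta^{-1}\cen\log(\mathbf 1+u_kw)=\sum_{j\ge1}\frac{(-1)^{j+1}}{j\delta}\,u_k^j\,\cen w^j .
\]
Since $(q+1)b>1/2$, the sum over $j>q$ is $O(k^{-1/2-c})$ and has increments $O(k^{-3/2-c})$. As $\bar x_k-y_k=O(k^{-1/2}\ell_k)$, we get \eqref{dec} with $w_0=0$.

Let $\tilde F$ be the field $F$ in the coordinate $\cen\log h$. Up to $O(k^{-2})$, the increments of $\bar x_k$ and $y_k$ are $\gamma_k(\tilde F(\bar x_k)+D_k\eps_k)$ and $\gamma_k\tilde F(y_k)$. Moreover $\tilde F(\bar x_k)-\tilde F(y_k)=(-\delta I+O(k^{-c}))(\bar x_k-y_k)$. Subtraction gives \eqref{rec}.

\subsection{Two logarithmic averages}

For predictable operators $B_k\to B$ on $\V$, we show that
\begin{equation}\label{avg}
\frac1{\log n}\sum_{k\le n}B_k\eps_kR_k^\top\to-\kappa B,\qquad
\frac1{\log n}\sum_{k\le n}R_kR_k^\top\to\frac{\kappa^2}{1-2b}\,\Sigma^{-1}.
\end{equation}
The variable $R_k$ depends on the future, so we sum by parts. Let $M_k=\pi_k^{-1}\sum_{l<k}\pi_lB_l\eps_l$. It is $\G_k$-measurable, and it is $O(\sqrt k\,\ell_k)$ by (T4). By \eqref{rec}, the increment of $R_k/\pi_k$ is $\pi_{k+1}^{-1}(\gamma_kD_k\eps_k+O(k^{-3/2-c}))$. Hence
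\[
\sum_{k\le n}B_k\eps_kR_k^\top=M_{n+1}R_{n+1}^\top-\sum_{k\le n}\gamma_ke^{\delta\gamma_k}(M_k+B_k\eps_k)\eps_k^\top D_k^\top+O(1).
\]
The first term is $O(\ell_n^2)$. The terms with $M_k$ form a local martingale with predictable variation $O(\ell_n^2\log n)$, so their sum is $o(\log n)$. By (T4), the terms with $\eps_k\eps_k^\top$ sum to $(\kappa B\Sigma\Sigma^{-1}+o(1))\log n$. This proves the first limit.

By \eqref{rec}, the increment of $kR_kR_k^\top$ equals
\[
(1-2b+o(1))R_kR_k^\top+B_k\eps_kR_k^\top+R_k\eps_k^\top B_k^\top+(k+1)\gamma_k^2D_k\eps_k\eps_k^\top D_k^\top
\]
up to a summable error. Here the $o(1)$ is scalar and $B_k=(k+1)\gamma_k(1-\delta\gamma_k)D_k\to\kappa\Sigma^{-1}$. The increments sum to $O(\ell_n^2)$. After division by $\log n$, the sums of the last three terms tend to $-\kappa^2\Sigma^{-1}$, $-\kappa^2\Sigma^{-1}$ and $\kappa^2\Sigma^{-1}$. The second limit follows.

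\subsection{Location of the maximum}

Let $\chi=(1-2b)/\kappa$, and define $\theta^\circ$ by $\theta^\circ(1,x)=\rho x-\chi\Pi(x-w_0)$. We show that $\hat\theta_n\to\theta^\circ$.

For $f=(u,v)\in\R\times\V$, put $b_0=u+v\cdot w_0$ and $b_j=v\cdot w_j$ for $1\le j\le q$. Then
\begin{equation}\label{f}
f\cdot z_k=\sum_{j=0}^qb_ju_k^j+v\cdot R_k+O(|v|/k).
\end{equation}
Define $|f|_n^2=n\sum_jb_j^2u_n^{2j}+|v|^2\log n$. Since $2qb<1$, regular variation gives
\[
\frac1n\sum_{k\le n}(u_k/u_n)^{i+j}\to\int_0^1s^{-(i+j)b}ds\qquad(0\le i,j\le q),
\]
and the limit matrix is positive definite. Also
\begin{equation}\label{slow}
\sum_{k\le n}u_k^j\big(|R_k|+1/k\big)+\Big|\sum_{k\le n}u_k^j\eps_k\Big|=O(u_n^j\sqrt n\,\ell_n)\qquad(0\le j\le q),
\end{equation}
by \eqref{dec} and (T4). With \eqref{avg} and $\ell_n=o(\sqrt{\log n})$, these give, uniformly in $f$,
\begin{equation}\label{norm}
\sum_{k\le n}(f\cdot z_k)^2\asymp|f|_n^2\ge c|f|^2\log n .
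\end{equation}
The kernel of $\Pi$ in $\V$ is spanned by $w_1,\dots,w_q$. So $|v-\Pi v|\le C\sum_{j\ge1}|b_j|\le Cn^{-c}|f|_n$.

By \eqref{dec}, $(\theta^\circ-\theta^*)z_k=-\chi\Pi R_k+O(1/k)$. For a unit vector $e\in\V$, the derivative of $\HH_n$ at $\theta^\circ$ in the direction $ef^\top$ is therefore
\[
e\cdot\sum_{k\le n}(f\cdot z_k)\big(\eps_k+\chi\Sigma\Pi R_k+o(|R_k|)+O(1/k)\big).
\]
Insert \eqref{f}. By \eqref{slow}, its first and last terms contribute $O(\ell_n|f|_n)$. The operators $\Sigma$ and $\Pi$ commute, because $\Sigma=I/d$ if $\rho<1$ and $\Pi=I$ if $\rho=1$. By \eqref{avg}, the term $v\cdot R_k$ contributes
\[
\big(-\kappa\,e\cdot(v-\Pi v)+o(|v|)\big)\log n .
\]
So the derivative is $o(\sqrt{\log n}\,|f|_n)$, uniformly in $f$.

The $z_k$ are bounded. Hence on the unit ball around $\theta^\circ$, the second derivative of $\HH_n$ in a direction $\Delta$ is at most $-c\sum_{k\le n}|\Delta z_k|^2$. By \eqref{norm} and concavity, $\hat\theta_n$ exists and is unique for large $n$, and $\sum_{k\le n}|(\hat\theta_n-\theta^\circ)z_k|^2=o(\log n)$. This gives $\hat\theta_n\to\theta^\circ$ and $\HH_n(\hat\theta_n)-\HH_n(\theta^\circ)=o(\log n)$. Finally, Taylor's formula and \eqref{avg} give
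\[
\HH_n(\theta^\circ)-\HH_n(\theta^*)=-\chi\sum_{k\le n}\eps_k\cdot\Pi R_k-\frac{\chi^2}2\sum_{k\le n}\Pi R_k\cdot\Sigma\Pi R_k+o(\log n),
\]
which equals $\big(\tfrac12(1-2b)\rank\Pi+o(1)\big)\log n$. \qed

\begin{remark}
The limit of $\hat A_n$ is unchanged if every $\log H_i$ gets a free coefficient, as in the fits of \citet{MY22}. This adds the covariate $d^{-1}\sum_i\log H_i(t_k)=\log k+c_k$, where $c_k$ is predictable and converges to some $c_\infty$. After a change of $b_0$, the expansion \eqref{f} gains a term $b_*(\log(k/n)+c_k-c_\infty)$, and we add $nb_*^2$ to $|f|_n^2$. The new regressor obeys the bound \eqref{slow} for $j=0$, and $\log s$ is linearly independent of the functions $s^{-jb}$. Also $f\cdot z_k$ is bounded for $k\le n$ when $|f|_n\le\sqrt{\log n}$. The last subsection therefore applies in that neighbourhood.
\end{remark}

\section{Martingale tools}\label{a:tools}

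\begin{description}
\item[(T1)] If $Y_k\in[0,1]$ is $\G_{k+1}$-measurable and $C_n=\sum_{k\le n}\E_kY_k$, then $\sum_{k\le n}Y_k=C_n+o(C_n)+O(1)$ almost surely. This is L\'evy's extension of the Borel--Cantelli lemma. It follows from the martingale strong law, since the conditional variance of $Y_k$ is at most $\E_kY_k$.

\item[(T2)] If $Y_k,B_k\ge0$ are $\G_k$-measurable and $\E_kY_{k+1}\le Y_k-B_k+C\gamma_k$, then $Y_n+\sum_{k\le n}B_k=O(G_n\log^2G_n)$ almost surely. Indeed, let $a_k=G_k\log^2(e+G_k)$. Then $\sum\gamma_k/a_k<\infty$ and
\[
\E_k[Y_{k+1}/a_k]\le Y_k/a_{k-1}-B_k/a_k+C\gamma_k/a_k .
\]
By the theorem of \citet{RS71}, $Y_k/a_{k-1}$ converges and $\sum B_k/a_k<\infty$.

\item[(T3)] \citep[Theorem 1]{APS11} Let $z_k$ be $\G_k$-measurable vectors, let $\eta_k$ be martingale differences bounded by $1$, and let $V$ be deterministic and positive definite. Put $M_n=\sum_{k\le n}\eta_kz_k$ and $V_n=V+\sum_{k\le n}z_kz_k^\top$. With probability at least $1-\alpha$, for all $n$,
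\[
M_n^\top V_n^{-1}M_n\le\log\frac{\det V_n}{\det V}+2\log\frac1\alpha .
\]

\item[(T4)] Let $\eta_k$ be martingale differences bounded by a predictable sequence. On the event that this sequence is bounded, $\sum_{k\le n}\eta_k=O(\sqrt{n\log\log n})$ almost surely, by truncation and the maximal Azuma--Hoeffding inequality. Say that a positive sequence $u_k$ has \emph{index} $\alpha$ if $k(u_{k+1}/u_k-1)\to\alpha$. Summation by parts gives the bound $O(u_n\sqrt{n\log\log n})$ for $\sum_{k\le n}u_k\eta_k$ if $\alpha>-1/2$, and for $\sum_{k\ge n}u_k\eta_k$ if $\alpha<-1/2$. This last argument is pathwise, so $u_k$ need not be adapted.
\end{description}

\end{document}
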